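# Minimax rates for multi-group learning when the groups disagree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-group learning, the best classifiers of overlapping groups may contradict each other. The known conditions for $1/n$ rates, including the Bernstein condition of Sun et al. (2026), force these classifiers to agree. We allow them to disagree and only exclude near ties, within each group and on the overlap of each pair of groups. Under this condition we determine the minimax rate, up to logarithmic factors, for every system of groups that contains the whole population. The rate is $1/n$ for intervals and hierarchies, $n^{-4/5}$ for groups defined by two categorical attributes, and $n^{-2/3}$ for half-planes. The possible exponents are exactly $2/3$ and the numbers in $[4/5,1]$. The upper bounds come from tilting the sleeping-experts mixture by pairwise comparisons.

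## 1. Introduction

Overlapping subpopulations are often best served by different models. Multi-group learning (Rothblum and Yona, 2021) nevertheless asks for one predictor that, on each group of a large family, is almost as accurate as the benchmark classifier best suited to that group. Excess risks of order $1/\sqrt n$ are always achievable, at a logarithmic cost in the number of groups. Tosh and Hsu (2022) obtain them through sleeping experts, following Blum and Lykouris (2020), and Okoroafor (2026) gives an oracle-efficient learner for VC classes.

For one group, a Bernstein condition (Bartlett and Mendelson, 2006) brings the rate down to $1/n$. For several groups, this rate was first obtained under group-realizability (Tosh and Hsu, 2022; Ardeshir et al., 2026; Bergam et al., 2026). Sun, Chzhen, Ganassali and Stoltz (2026) reached the agnostic case by imposing a Bernstein condition on all sleeping-experts mixtures. They also showed that the classical condition, imposed group by group, leaves the rate at $1/\sqrt n$.

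These positive results share a restriction: two groups that satisfy their assumptions must have the same best classifier on their overlap. The negative result rests on one special kind of conflict, in which two best classifiers are almost equally accurate on the overlap. We determine what happens when such near ties are excluded and all other conflicts are allowed.

### 1.1 The problem

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{0,1\}$, where $\mathcal X$ has at least two points and measurable singletons. Let $\mathcal F$ be a finite class of classifiers and $\mathcal G$ a finite family of groups $g\subseteq\mathcal X$, of masses $p_g>0$. Write $\mathbf 1_g=\mathbf 1\{X\in g\}$ and $\ell_f=\mathbf 1\{f(X)\ne Y\}$. For a randomized predictor $q$, the loss $\ell_q$ is averaged over its random draw. With $f_g^\star$ a minimizer of $\mathbb E[\mathbf 1_g\ell_f]$ over $\mathcal F$, the excess risk $\mathcal E_g$ is defined by
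$$p_g\,\mathcal E_g(q)=\mathbb E\big[\mathbf 1_g(\ell_q-\ell_{f_g^\star})\big].$$
A fast rate means that $\max_g p_g\mathcal E_g$ is of order $1/n$, up to logarithms.

**The known condition forces agreement.** A distribution on $\mathcal F\times\mathcal G$ defines a *sleeping mixture* $q$: at $x$, draw $(f,h)$ conditionally on $x\in h$ and predict $f(x)$. The condition of Sun et al. (2026) for a group $g$ requires $\mathbb EW^2\le\gamma_g\,\mathbb EW$ for every sleeping mixture, where $W=\mathbf 1_g(\ell_q-\ell_{f_g^\star})$. Group-realizability is a special case.

Suppose that $g$ and $h$ both satisfy it, and mix $(f_g^\star,g)$ and $(f_h^\star,h)$ equally. The two variables $W$ are $\pm\frac12\mathbf 1_{g\cap h}(\ell_{f_h^\star}-\ell_{f_g^\star})$. Both have nonnegative mean, so their means and second moments vanish. Hence $f_g^\star=f_h^\star$ almost surely on $g\cap h$.

We study the following weaker requirement.

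**Definition 1 (Separation).** For $\gamma\ge1$, the distribution $P$ is *$\gamma$-separated* if, for all $f\in\mathcal F$ and $g,h\in\mathcal G$,
$$\mathbb E\big[\mathbf 1_g(\ell_f-\ell_{f_g^\star})^2\big]\le\gamma\,\mathbb E\big[\mathbf 1_g(\ell_f-\ell_{f_g^\star})\big],\tag{S1}$$
$$\mathbb E\big[\mathbf 1_{g\cap h}(\ell_{f_h^\star}-\ell_{f_g^\star})^2\big]\le\gamma\,\Big|\mathbb E\big[\mathbf 1_{g\cap h}(\ell_{f_h^\star}-\ell_{f_g^\star})\big]\Big|.\tag{S2}$$

Condition (S1) is the classical Bernstein condition. Condition (S2) says that on the part of $g\cap h$ where $f_g^\star$ and $f_h^\star$ differ, one of them is correct with probability at least $\frac12+\frac1{2\gamma}$. Either may win, and the wins may form cycles.

Let $\mathfrak S$ be a system of admissible groups, such as all intervals. We assume that $\mathcal X\in\mathfrak S$, so the whole population may be monitored. For fixed $\gamma$, the *minimax rate* $\mathfrak M_n(\mathfrak S)$ is the infimum of the $r$ with the following property. For all $\mathcal F$ and all $\mathcal G\subseteq\mathfrak S$ with $|\mathcal F|,|\mathcal G|\le n$, some learner using $n$ observations achieves $\max_g p_g\mathcal E_g\le r$ with probability at least $1-1/n$, under every $\gamma$-separated $P$. Our question is:

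> *What is $\mathfrak M_n(\mathfrak S)$, and for which systems of groups is it a fast rate?*

**Notation.** The expectation $\mathbb E$ is over a fresh $(X,Y)$, with the sample fixed. Sums over $\{a,b\}$ run over unordered pairs of distinct elements. Logarithms are natural.

### 1.2 Outline and contributions

The answer depends on two combinatorial quantities.

**Definition 2.** A *flower* is a finite family of groups with a common point, in which each group has a private point lying in no other group of the family. Let $s$ be the supremum of the sizes of flowers in $\mathfrak S$.

The *Delaunay graph* of a finite family $R$ joins $g$ and $h$ if some point, called a witness, lies in $g$ and $h$ and in no other group of $R$. Denote its edge set by $\operatorname{Del}(R)$. With $R$ ranging over the nonempty finite subfamilies of $\mathfrak S$, let
$$\rho_n=\max\left\{1,\ \sup_R\ \min\left\{\left(\frac{|\operatorname{Del}(R)|}{|R|}\right)^{1/3},\left(\frac n{|R|}\right)^{1/2}\right\}\right\}.$$

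Since $\min\{m^{1/3},(n/m)^{1/2}\}\le n^{1/5}$ for all $m$, we always have $1\le\rho_n\le n^{1/5}$.

**Theorem 3 (Minimax rates).** *Fix $\gamma\ge4$. There are constants $c,C>0$, depending only on $\gamma$, such that for every $\mathfrak S$ and all large $n$:*

1. *If $s=\infty$, then $\displaystyle\ c\Big(\frac{\log n}n\Big)^{2/3}\le\mathfrak M_n(\mathfrak S)\le C\Big(\frac{\log n}n\Big)^{2/3}$.*
2. *If $s<\infty$, then $\displaystyle\ c\,\frac{\rho_n}n\le\mathfrak M_n(\mathfrak S)\le Cs\,\frac{\rho_n\log^2n}n$.*

Thus separation gives fast rates if and only if $s$ is finite and $\rho_n$ is polylogarithmic. No system has an exponent strictly between $2/3$ and $4/5$. Appendix E shows that every exponent in $[4/5,1]$ occurs, and verifies the following examples.

| Admissible groups, together with $\mathcal X$ | Rate, up to logarithms |
|---|---|
| Hierarchies; intervals of $\mathbb R$ | $n^{-1}$ |
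| Groups fixing some of $k$ categorical attributes, $k\ge2$ fixed | $n^{-4/5}$ |
| Half-planes; axis-parallel quadrants | $n^{-2/3}$ |

**A tilted reduction.** Section 2 modifies the sleeping mixture by moving mass from the loser to the winner of each pairwise comparison. Section 3 gives two ways of choosing the amounts moved. The first yields an assumption-free bound that adapts to each group and retains the slow rates. The second uses the Delaunay graphs of random subfamilies.

**Matching lower bounds.** Section 4 turns every large flower and every dense Delaunay graph into a hard problem with only two benchmark classifiers. Section 5 shows that, in the worst case, overlaps exactly halve the exponent of a pairwise Bernstein condition.

**Earlier techniques.** Training one model per group and then aggregating is suggested by Tosh and Hsu (2022). Our update is a variant of Prod with expert-dependent rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Improper corrections that absorb variance appear, for one group, in Audibert (2007) and Bousquet and Zhivotovskiy (2021). Random subfamilies come from Clarkson and Shor (1989); see Ackerman et al. (2021) for Delaunay graphs of abstract set systems.

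The cube root in $\rho_n$ has a single-group counterpart. Improving on Ben-David and Urner (2014), Ben-David et al. (2026) obtain the rate $K^{1/3}/n$, up to logarithms, for deterministic labels and two classifiers that differ on $K$ points. Our Theorem 9 shares their device of drawing deterministic labels from biased coins.

## 2. Tilting the reduction of Tosh and Hsu

Our learners use three independent blocks of $n$ observations. Given $\delta\in(0,1)$, set
$$L=\log\big(5|\mathcal F|^2|\mathcal G|^2/\delta\big),\qquad\varepsilon=L/n.$$

### 2.1 Experts and their pairwise comparisons

An expert is a pair $a=(f_a,g_a)$. We use two sets $\mathcal A$ of experts, and write $N=|\mathcal A|$. One is $\mathcal F\times\mathcal G$. The other consists of the *ERM experts* $(\hat f_g,g)$, indexed by $g\in\mathcal G$, where $\hat f_g$ minimizes the empirical risk on $g$ in the first block. For two experts, let
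$$d_{ab}=\mathbf 1_{g_a\cap g_b}(\ell_{f_b}-\ell_{f_a}),\qquad\Delta_{ab}=\mathbb Ed_{ab},\qquad V_{ab}=\mathbb Ed_{ab}^2.$$
Thus $\Delta_{ab}>0$ means that $a$ beats $b$ on their overlap.

The weighted regrets of a sleeping mixture always sum to zero. We make this sum negative, so that it can pay for the second-order terms of the analysis.

### 2.2 The tilted reduction

*Step 1: Choosing a tilt.* From the second block, choose rates $\eta_a\in(0,1/2]$ and numbers $\sigma_{ab}=-\sigma_{ba}\in[-1,1]$. For a positive probability vector $w$ on $\mathcal A$, put $\lambda_a=\eta_aw_a$ and $\Lambda(x)=\sum_{a:\,x\in g_a}\lambda_a$. Choose also, as functions of $w$, amounts $K_{ab}=K_{ba}\ge0$ with $K_{aa}=0$ and
$$\sum_{b:\,x\in g_b}K_{ab}\le\lambda_a\qquad\text{for all }a\text{ and all }x\in g_a.\tag{1}$$
At $x$, the *tilted mixture* $q_w$ follows expert $a$ with probability
$$q_w(a\mid x)=\frac{\mathbf 1\{x\in g_a\}}{\Lambda(x)}\Big(\lambda_a+\sum_{b:\,x\in g_b}K_{ab}\sigma_{ab}\Big).\tag{2}$$
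These numbers are nonnegative by (1) and sum to one by antisymmetry. Outside all groups the prediction is arbitrary, and we set $0/0=0$.

*Step 2: Online-to-batch conversion.* Start with $v_{1,a}=1$ and pass through the third block. At round $t$, let $w_t$ be $v_t$ normalized, and let $W_{t,a}$ be the value of $\mathbf 1_{g_a}(\ell_{q_{w_t}}-\ell_{f_a})$ on the $t$-th observation. Update
$$v_{t+1,a}=\frac{v_{t,a}}{1-\eta_aW_{t,a}},$$
and output $\hat q=\frac1n\sum_{t\le n}q_{w_t}$.

**Excess risk guarantee.** The analysis depends on the *drift*
$$\mathcal D(w)=\sum_{\{a,b\}}\left(8\max\{\eta_a,\eta_b\}\,\lambda_a\lambda_b\,\mathbb E\frac{d_{ab}^2}{\Lambda(X)}-K_{ab}\sigma_{ab}\Delta_{ab}\right).\tag{3}$$

**Lemma 4 (Generic guarantee).** *Fix the first two blocks, and suppose that $\mathcal D(w)\le\beta$ for all $w$. With probability at least $1-2N\mathrm e^{-L}$,*
$$\forall a\in\mathcal A,\qquad\mathbb E\big[\mathbf 1_{g_a}(\ell_{\hat q}-\ell_{f_a})\big]\le\frac{2\varepsilon+\beta}{\eta_a}.$$

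**Proof sketch.** The total weight grows in expectation by a factor at most $1+\beta$ per round. An expert with a large regret would have an exponentially large weight. See Appendix B. ∎

## 3. Upper bounds on excess risk

### 3.1 Arbitrary groups

The *critical radius* $r_a$ of an expert is the smallest $r\ge\varepsilon^{3/4}$ such that
$$\forall b\in\mathcal A,\qquad\varepsilon^2V_{ab}\le r^3\big(|\Delta_{ab}|+r\big).\tag{4}$$
It involves only the comparisons in which $a$ takes part.

**Theorem 5 (Assumption-free bound).** *There is a choice of tilt, using no knowledge of $P$, such that for every $P$, with probability at least $1-4N^2\mathrm e^{-L}$,*
$$\forall a\in\mathcal A,\qquad\mathbb E\big[\mathbf 1_{g_a}(\ell_{\hat q}-\ell_{f_a})\big]\le48\min\big\{\sqrt{p_{g_a}\varepsilon},\ r_a\big\}.$$
*Given the experts, the learner takes $O(nN^2)$ operations.*

**Proof sketch.** Take $K_{ab}=\min\{\eta_a,\eta_b\}w_aw_b$. Points where $\Lambda$ is small contribute at most $\varepsilon$ to the drift. Elsewhere, the gain of each pair pays for its variance when $\eta_a$ is of order $\varepsilon/r_a$. See Appendix C.1. ∎

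**Corollary 6.** *With ERM experts, under any $\gamma$-separated $P$, this learner satisfies with probability at least $1-\delta$*
$$\max_g p_g\mathcal E_g(\hat q)\le48\gamma^{1/3}\varepsilon^{2/3}+600\gamma^2\varepsilon.$$

### 3.2 Groups without large flowers

**Theorem 7.** *Let $\mathcal G\subseteq\mathfrak S$, $s<\infty$ and $n\ge11$. With ERM experts, there is a tilt such that, under any $\gamma$-separated $P$, with probability at least $1-\delta$,*
$$\max_g p_g\mathcal E_g(\hat q)\le10^3\,\gamma^3s\,\rho_n\,\varepsilon\log n.$$

**Proof sketch.** Let $R_t$ contain each $g\in\mathcal G$ independently with probability $1-\mathrm e^{-tw_g}$. For $m$ of order $n/\rho_n^2$, we take $K_{gh}$ proportional to
$$M_{gh}=\int_1^m\Pr\big(\{g,h\}\in\operatorname{Del}(R_t)\big)\,\frac{dt}{t^2}.\tag{5}$$
This kernel dominates the variance weights in (3), up to a small remainder, and the bound on flowers gives (1).

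Some overlaps are too rare for their winner to be identified. For these, $\sigma_{gh}$ is linear in the data, so the gain is quadratic in $\Delta_{gh}$ on average. We show that the total gain concentrates on all Delaunay graphs simultaneously. See Appendix C.3. ∎

## 4. Lower bounds on excess risk

Here a learner is any randomized procedure using $n$ observations.

**Theorem 8 (Flowers).** *Let $\delta<2^{-12}$, and let $k$ be an integer with $8\le k\le\min\{s-1,\ 5(n/\log(1/\delta))^{1/3}\}$. Let $\mathcal F$ consist of the two constant classifiers. There is a family $\mathcal G\subseteq\mathfrak S$ of $k+1$ groups such that every learner, under some $4$-separated $P$, satisfies*
$$\max_g p_g\mathcal E_g\ge\frac{k\log(1/\delta)}{576\,n}$$
*with probability greater than $\delta$.*

**Proof sketch.** The common point settles every comparison in favor of the groups of the flower. Their private points carry small opposite biases, which add up and force the learner to follow the whole population. The learner then fails to notice one reversed bias. See Appendix D.1. ∎

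**Theorem 9 (Delaunay graphs).** *There is a universal $c>0$ with the following property. For every $n$, there are $\mathcal F$ and $\mathcal G\subseteq\mathfrak S$ with $|\mathcal F|=2$ and $|\mathcal G|\le n$ such that every learner, under some $3$-separated $P$ with deterministic labels, satisfies $\max_g p_g\mathcal E_g\ge c\rho_n/n$ with probability at least $1/10$.*

**Proof sketch.** Put a small mass on the witnesses of a bipartite Delaunay subgraph with degree $D$ on its larger side. Draw their labels with bias $D^{-1/3}$. Memorizing the observed labels cannot compensate for this bias, and its reversal at one vertex is undetectable. See Appendix D.2. ∎

**Proof of Theorem 3.** Take $\delta=1/n$, so that $L\le\log(5n^5)$. The upper bounds are Corollary 6 and Theorem 7 with blocks of size $\lfloor n/3\rfloor$, since $\rho_n$ is nondecreasing. The lower bounds are Theorem 8 with $k=\lfloor5(n/\log n)^{1/3}\rfloor$, and Theorem 9. ∎

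## 5. Extensions

**Intermediate exponents.** For $\gamma_g\ge1$ and $\alpha_g\in(0,1]$, consider the following condition on one group $g$: for all $f\in\mathcal F$ and $h\in\mathcal G$,
$$\mathbb E\big[\mathbf 1_{g\cap h}(\ell_f-\ell_{f_g^\star})^2\big]\le\gamma_g\Big|\mathbb E\big[\mathbf 1_{g\cap h}(\ell_f-\ell_{f_g^\star})\big]\Big|^{\alpha_g}.\tag{6}$$
Sun et al. (2026) obtain $n^{-1/(2-\alpha)}$ from a one-sided condition of exponent $\alpha$ on all sleeping mixtures. Under (6), the optimal rate is the same expression with $\alpha$ replaced by $\alpha/2$.

**Theorem 10.**

1. *With $\mathcal A=\mathcal F\times\mathcal G$, the learner of Theorem 5 satisfies the following with probability at least $1-\delta$. Every group has $p_g\mathcal E_g\le48\sqrt{p_g\varepsilon}$, and every group satisfying (6) has $p_g\mathcal E_g\le48(\gamma_g\varepsilon^2)^{1/(4-\alpha_g)}$.*
2. *For $\alpha\in(0,1]$ and $n\ge9$, there is a problem with two classifiers and at most $34n^{1/3}$ groups on which every learner has $\max_g p_g\mathcal E_g\ge n^{-2/(4-\alpha)}/1100$ with probability at least $1/4$, under some $P$ for which all groups satisfy (6) with $\gamma_g=5$ and $\alpha_g=\alpha$.*

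The proofs are in Appendices C.2 and D.3.

**General losses.** The proofs of Lemma 4, Theorem 5 and Theorem 10(1) apply unchanged to any loss with values in $[0,1]$.

**What remains open.** The bounds in Theorem 3(2) differ by a factor $s\log^2n$. Also, the learner of Theorem 7 is tuned with $\gamma$, needs separation on all groups, and comes with no running-time guarantee.

## Appendix A. Bernstein's inequality and the ERM experts

Let $\widehat{\mathbb E}$ denote the average over one block. If $|Z|\le b$ and $\xi>0$, each of the two inequalities
$$\pm\big(\widehat{\mathbb E}Z-\mathbb EZ\big)\le\sqrt{2\xi\,\mathbb EZ^2/n}+b\xi/(3n)\tag{7}$$
fails with probability at most $\mathrm e^{-\xi}$ (Boucheron et al., 2013, Theorem 2.10). We take $\xi=L$ unless stated otherwise.

Let $z_g=\mathbf 1_g(\ell_{\hat f_g}-\ell_{f_g^\star})$ and $\nu_{gh}=\mathbb E[\mathbf 1_{g\cap h}(|z_g|+|z_h|)]$.

**Lemma 11.** *If $P$ is $\gamma$-separated, then with probability at least $1-|\mathcal F||\mathcal G|\mathrm e^{-L}$, for all $g,h$,*
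$$\mathbb Ez_g\le3\gamma\varepsilon,\qquad\mathbb E|z_g|\le3\gamma^2\varepsilon,\qquad V_{gh}\le\gamma|\Delta_{gh}|+2\gamma\nu_{gh}.$$

**Proof.** By (7) and (S1), with the stated probability every $Z=\mathbf 1_g(\ell_f-\ell_{f_g^\star})$ satisfies $\widehat{\mathbb E}Z\ge\frac12\mathbb EZ-(\gamma+\frac13)\varepsilon$. Since $\widehat{\mathbb E}z_g\le0$, the first claim follows. For the zero-one loss $|z_g|=z_g^2$, so (S1) gives the second.

Let $d^\star=\mathbf 1_{g\cap h}(\ell_{f_h^\star}-\ell_{f_g^\star})$. Then $\mathbb E|d_{gh}-d^\star|\le\nu_{gh}$, and (S2) gives
$$V_{gh}=\mathbb E|d_{gh}|\le\gamma|\mathbb Ed^\star|+\nu_{gh}\le\gamma|\Delta_{gh}|+(\gamma+1)\nu_{gh}.\qquad∎$$

## Appendix B. Proof of Lemma 4

Fix $w$ and let $W_a=\mathbf 1_{g_a}(\ell_{q_w}-\ell_{f_a})=\sum_bq_w(b\mid X)\,d_{ab}$. By (2) and antisymmetry,
$$\sum_a\lambda_aW_a=\sum_{a,b}K_{ab}\sigma_{ab}\mathbf 1_{g_a\cap g_b}\ell_{f_a}=-\sum_{\{a,b\}}K_{ab}\sigma_{ab}d_{ab}.$$
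By (1), $q_w(b\mid X)\le2\lambda_b/\Lambda(X)$. Jensen's inequality therefore gives
$$2\sum_aw_a\eta_a^2W_a^2\le4\sum_{\{a,b\}}(\eta_a+\eta_b)\frac{\lambda_a\lambda_bd_{ab}^2}{\Lambda(X)}.$$
Since $1/(1-z)\le1+z+2z^2$ for $z\le1/2$, we obtain
$$\mathbb E\sum_a\frac{w_a}{1-\eta_aW_a}\le1+\mathcal D(w)\le\mathrm e^\beta.$$
Hence $\sum_av_{n+1,a}$ has expectation at most $N\mathrm e^{n\beta}$. By Markov's inequality, it is at most $\mathrm e^{n\beta+L}$ except with probability $N\mathrm e^{-L}$.

Let $\overline W_{t,a}$ be the conditional mean of $W_{t,a}$ given the past. Since $(1-z)\mathrm e^z\le1$, the positive variable
$$\prod_{t\le n}(1-\eta_aW_{t,a})\,\mathrm e^{\eta_a\overline W_{t,a}}=\frac{\exp\big(\eta_a\sum_t\overline W_{t,a}\big)}{v_{n+1,a}}$$
has expectation at most one. Except with probability $N\mathrm e^{-L}$, it is at most $\mathrm e^L$ for all $a$.

On both events, $\eta_a\sum_t\overline W_{t,a}\le2L+n\beta$. Finally, $\frac1n\sum_t\overline W_{t,a}=\mathbb E[\mathbf 1_{g_a}(\ell_{\hat q}-\ell_{f_a})]$. ∎

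## Appendix C. Proofs of the upper bounds

### C.1 Proof of Theorem 5

Write $p_a=p_{g_a}$. The quantity to be bounded is at most $p_a$, so we may assume $\varepsilon\le1$.

*Step 1: The tilt.* Let $\hat p_a,\hat V_{ab},\hat\Delta_{ab}$ be the empirical versions of $p_a,V_{ab},\Delta_{ab}$ on the second block. Set
$$\bar p_a=2\hat p_a+3\varepsilon,\qquad\bar V_{ab}=2\hat V_{ab}+3\varepsilon,\qquad\underline\Delta_{ab}=\Big(|\hat\Delta_{ab}|-2\sqrt{\bar V_{ab}\varepsilon}\Big)_+.$$
Let $\sigma_{ab}=\operatorname{sign}\hat\Delta_{ab}$ if $\underline\Delta_{ab}>0$, and $\sigma_{ab}=0$ otherwise. Define $\hat r_a$ like $r_a$, with $\bar V_{ab}$ and $\underline\Delta_{ab}$ in place of $V_{ab}$ and $|\Delta_{ab}|$. Take
$$\tau_a=\min\{\hat r_a,\sqrt{\bar p_a\varepsilon}\},\qquad\eta_a=\frac\varepsilon{2\tau_a},\qquad K_{ab}=\min\{\eta_a,\eta_b\}w_aw_b\quad(a\ne b).$$
Then (1) holds, and $\eta_a\le1/2$ because $\tau_a\ge\varepsilon$.

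Apply (7) to all the empirical quantities. It gives, for instance, $|\hat V_{ab}-V_{ab}|\le V_{ab}/2+4\varepsilon/3$. Except with probability $2N^2\mathrm e^{-L}$, we get
$$p_a\le\bar p_a\le3p_a+6\varepsilon,\qquad V_{ab}\le\bar V_{ab}\le3V_{ab}+6\varepsilon,\qquad|\hat\Delta_{ab}-\Delta_{ab}|\le2\sqrt{\bar V_{ab}\varepsilon}.$$
We work on this event. It implies $\sigma_{ab}\Delta_{ab}\ge\underline\Delta_{ab}\ge0$ and $|\Delta_{ab}|\le\underline\Delta_{ab}+4\sqrt{\bar V_{ab}\varepsilon}$.

*Step 2: The drift.* Assign each pair to its member $a$ with the larger rate, breaking ties arbitrarily.

If $\tau_a=\sqrt{\bar p_a\varepsilon}$, use $\sum_b\lambda_bd_{ab}^2\le\mathbf 1_{g_a}\Lambda(X)$. The pairs assigned to $a$ then contribute at most $8\eta_a^2w_ap_a\le2\varepsilon w_a$ to (3). These contributions total at most $2\varepsilon$.

For the other pairs, $\tau_a=\hat r_a$. We use
$$\frac{\eta_a}{\Lambda}\le\frac{\eta_a^2}\varepsilon+\frac\varepsilon{4\Lambda^2}.$$
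Since $\sum_{\{a,b\}}\lambda_a\lambda_bd_{ab}^2\le\Lambda(X)^2/2$, the second term contributes at most $\varepsilon$ in total. As $\lambda_a\lambda_b=\eta_aK_{ab}$, what remains for each pair is
$$K_{ab}\Big(\frac{8\eta_a^3}\varepsilon V_{ab}-\sigma_{ab}\Delta_{ab}\Big)\le K_{ab}\Big(\frac{\varepsilon^2\bar V_{ab}}{\hat r_a^3}-\underline\Delta_{ab}\Big)\le K_{ab}\hat r_a\le\frac\varepsilon2w_aw_b.$$
Thus $\mathcal D(w)\le4\varepsilon$. Lemma 4 gives the bound $6\varepsilon/\eta_a=12\tau_a$.

*Step 3: The size of $\tau_a$.* If $p_a\ge\varepsilon$, then $12\tau_a\le36\sqrt{p_a\varepsilon}$. Otherwise the trivial bound $p_a\le\sqrt{p_a\varepsilon}$ applies.

Let $r=r_a$. As $V_{ab}\le1$, we have $\varepsilon^{3/4}\le r\le\varepsilon^{1/2}$. For every $b$, by (4),
$$\varepsilon^2\bar V_{ab}\le3r^3|\Delta_{ab}|+9r^4\le3r^3\underline\Delta_{ab}+12r^3\sqrt{\bar V_{ab}\varepsilon}+9r^4.$$
The middle term is at most $\varepsilon^2\bar V_{ab}/2+72r^6/\varepsilon$, and $r^6/\varepsilon\le r^4$. Hence
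$$\varepsilon^2\bar V_{ab}\le6r^3\underline\Delta_{ab}+162r^4\le(4r)^3(\underline\Delta_{ab}+4r).$$
So $\hat r_a\le4r_a$ and $12\tau_a\le48r_a$. ∎

### C.2 Proofs of Corollary 6 and Theorem 10(1)

For ERM experts, Lemma 11 gives $V_{gh}\le\gamma(|\Delta_{gh}|+12\gamma^2\varepsilon)$. Therefore $r_g\le\max\{\gamma^{1/3}\varepsilon^{2/3},12\gamma^2\varepsilon\}$. Adding $\mathbb Ez_g\le3\gamma\varepsilon$ to the bound of Theorem 5 proves Corollary 6.

For Theorem 10(1), we may assume $\varepsilon\le1$. Let $a=(f_g^\star,g)$ and $r=(\gamma_g\varepsilon^2)^{1/(4-\alpha_g)}\ge\varepsilon^{3/4}$. Condition (6) gives
$$\varepsilon^2V_{ab}\le r^{4-\alpha_g}|\Delta_{ab}|^{\alpha_g}\le r^3(|\Delta_{ab}|+r).$$
Hence $r_a\le r$, and Theorem 5 applies. In both proofs, the failure probabilities sum to at most $\delta$. ∎

### C.3 Proof of Theorem 7

Write $\rho=\rho_n$ and set
$$m=\lceil n/\rho^2\rceil-1,\qquad S=s\log m,\qquad\kappa=\frac1{14\gamma\rho},\qquad\eta=\frac\kappa{8\mathrm eS}.$$
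Since $n/\rho^2\ge n^{3/5}\ge4$, we have $3\le m\le n$ and $m\ge n/(2\rho^2)$. All experts get the rate $\eta$. We take $K_{gh}=\eta M_{gh}/S$, with $M$ as in (5), and let $\sigma_{gh}$ be $\hat\Delta_{gh}/(21\gamma\varepsilon)$ clipped to $[-1,1]$.

**Lemma 12.** *Let $R\subseteq\mathcal G$ and $x\in\mathcal X$.*

1. *Each $g\in R$ has at most $s$ Delaunay neighbors containing $x$.*
2. *At most $s^2$ edges of $\operatorname{Del}(R)$ have both ends containing $x$.*
3. *For $1\le t\le m$, the expected sizes of $R_t$ and $\operatorname{Del}(R_t)$ are at most $t$ and $3\rho^3t$.*

**Proof.** (1) These neighbors form a flower, whose private points are the witnesses of their edges to $g$.

(2) Among the groups of $R$ containing $x$, take a minimal subfamily with the same union. It is a flower, so it has at most $s$ members. It covers the witness of each edge in question, hence contains one of its ends. Now apply (1).

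(3) If $|R|\le m$, then $(n/|R|)^{1/2}>\rho$, so $|\operatorname{Del}(R)|\le\rho^3|R|$. If $|R|=k>m$, a uniform subfamily of size $m$ keeps each edge with probability $m(m-1)/(k(k-1))$. In all cases,
$$|\operatorname{Del}(R)|\le\rho^3\Big(|R|+\frac{|R|(|R|-1)}{m-1}\Big).$$
Since $\Pr(g\in R_t)\le tw_g$, the means of $|R_t|$ and $|R_t|(|R_t|-1)$ are at most $t$ and $t^2$. Finally, $t/(m-1)\le2$. ∎

**Lemma 13.** *On the event of Lemma 11, except with probability $2N^2\mathrm e^{-L}$ over the second block, every $R\subseteq\mathcal G$ satisfies*
$$\sum_{\{g,h\}\in\operatorname{Del}(R)}\big(\kappa V_{gh}-\sigma_{gh}\Delta_{gh}\big)\le\gamma^3\varepsilon\big(42\kappa^2|\operatorname{Del}(R)|+26s^2|R|\big).$$

**Proof.** Call a pair *tied* if $V_{gh}>2\gamma|\Delta_{gh}|$. Call any other pair *heavy* if $|\Delta_{gh}|\ge12\gamma\varepsilon$, and *light* otherwise. These classes do not depend on the second block.

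*Tied edges.* Lemma 11 gives $V_{gh}\le4\gamma\nu_{gh}$. As $|\Delta_{gh}|\le V_{gh}$, such an edge contributes at most $2V_{gh}\le8\gamma\nu_{gh}$. By Lemma 12(1),
$$\sum_{\operatorname{Del}(R)}\nu_{gh}\le s\sum_{g\in R}\mathbb E|z_g|\le3\gamma^2s\varepsilon|R|.$$
Tied edges thus contribute at most $24\gamma^3s\varepsilon|R|$.

*Heavy edges.* By (7), except with probability $N(N-1)\mathrm e^{-L}$, all pairs that are not tied satisfy
$$|\hat\Delta_{gh}-\Delta_{gh}|\le|\Delta_{gh}|/2+3\gamma\varepsilon.\tag{8}$$
For a heavy pair, $\hat\Delta_{gh}$ then has the correct sign and absolute value at least $3\gamma\varepsilon$. Hence $\sigma_{gh}\Delta_{gh}\ge|\Delta_{gh}|/7\ge\kappa V_{gh}$, and the contribution is nonpositive.

*Light edges.* By (8), $|\hat\Delta_{gh}|\le21\gamma\varepsilon$, so no clipping occurs. With $\sum'$ denoting summation over the light edges of $\operatorname{Del}(R)$, put $\psi_R=\sum'\Delta_{gh}d_{gh}$. Then
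$$\sum\nolimits'\sigma_{gh}\Delta_{gh}=\frac{\widehat{\mathbb E}\psi_R}{21\gamma\varepsilon},\qquad\mathbb E\psi_R=\sum\nolimits'\Delta_{gh}^2.$$
Lemma 12(2) gives $|\psi_R|\le b:=12\gamma s^2\varepsilon$. Consequently,
$$\mathbb E\psi_R^2\le b\sum\nolimits'|\Delta_{gh}|V_{gh}\le2\gamma b\,\mathbb E\psi_R.$$
Apply (7) with $\xi=|R|L$ to each nonempty $R$. Except with probability $\sum_{k\ge1}(N\mathrm e^{-L})^k\le2N\mathrm e^{-L}$, all $R$ satisfy
$$\widehat{\mathbb E}\psi_R\ge\tfrac12\mathbb E\psi_R-\tfrac73\gamma b|R|\varepsilon.$$
The light edges therefore contribute at most
$$\sum\nolimits'\Big(2\gamma\kappa|\Delta_{gh}|-\frac{\Delta_{gh}^2}{42\gamma\varepsilon}\Big)+\frac{b|R|}9\le42\gamma^3\kappa^2\varepsilon|\operatorname{Del}(R)|+\tfrac43\gamma s^2\varepsilon|R|.$$
Adding the three contributions proves the lemma. ∎

*Verification of (1).* By Lemma 12(1),
$$\sum_{h:\,x\in h}M_{gh}\le\int_1^m s\Pr(g\in R_t)\frac{dt}{t^2}\le Sw_g.$$

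*The variance terms.* Let $\Pi(x)=\sum_{g:\,x\in g}w_g\le1$, so that $\Lambda=\eta\Pi$. For $x\in g\cap h$, the probability that $g$ and $h$ are exactly the groups of $R_t$ containing $x$ is
$$(\mathrm e^{tw_g}-1)(\mathrm e^{tw_h}-1)\,\mathrm e^{-t\Pi(x)}\ge t^2w_gw_h\,\mathrm e^{-t\Pi(x)}.$$
On that event $\{g,h\}\in\operatorname{Del}(R_t)$. Integrating in (5) and using $\Pi\le1$ gives
$$\frac{w_gw_h}{\Pi(x)}\le\mathrm e\,M_{gh}+\frac{w_gw_h\,\mathrm e^{1-m\Pi(x)}}{\Pi(x)}.$$
Summed over the pairs containing $x$, the last term is at most $\frac12\Pi\,\mathrm e^{1-m\Pi}\le1/(2m)$. Therefore
$$\mathcal D(w)\le\frac\eta S\sum_{\{g,h\}}M_{gh}\big(\kappa V_{gh}-\sigma_{gh}\Delta_{gh}\big)+\frac{4\eta^2}m.$$

*Conclusion.* By (5), the sum is the integral against $dt/t^2$ of the mean, over $R=R_t$, of the left side of Lemma 13. By that lemma and Lemma 12(3), it is at most
$$\gamma^3\varepsilon(126\kappa^2\rho^3+26s^2)\log m\le27\gamma^3s^2\rho\,\varepsilon\log m.$$
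Also $4\eta^2/m\le8\eta^2\rho^2/n\le\varepsilon$. Hence $\mathcal D(w)\le27\gamma^3s\rho\eta\varepsilon+\varepsilon$ for all $w$. Lemmas 4 and 11 now give
$$p_g\mathcal E_g(\hat q)\le\frac{3\varepsilon}\eta+27\gamma^3s\rho\varepsilon+3\gamma\varepsilon\le10^3\gamma^3s\rho\,\varepsilon\log n,$$
because $3/\eta=336\,\mathrm e\,\gamma\rho s\log m$. The total failure probability is at most $(|\mathcal F||\mathcal G|+2N^2+2N)\mathrm e^{-L}\le\delta$. ∎

## Appendix D. Proofs of the lower bounds

We treat the learner's internal randomness as part of the sample. Two elementary facts are used repeatedly.

**(F1)** If $u_1,\dots,u_k\in[0,1]$ have average at least $1/2$, then at least a third of them are at least $1/4$. So, for random $u_j$, either their average is at most $1/2$ with probability at least $1/2$, or $\Pr(u_j\ge1/4)\ge1/6$ for some $j$.

**(F2)** For $0\le\theta\le1/2$, the Kullback–Leibler divergence between the Bernoulli laws with parameters $(1\pm\theta)/2$ is $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$.

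### D.1 Proof of Theorem 8

*Construction.* Take a flower $g_0,\dots,g_k$ with common point $o$ and private points $x_0,\dots,x_k$. Let $\mathcal G=\{\mathcal X,g_1,\dots,g_k\}$, and set
$$\theta=\frac4k\le\frac12,\qquad\mu=\frac{k^2\log(1/\delta)}{576\,n}.$$
The assumptions on $k$ give $(k+1)\mu\le1/4$. Under $P_0$:

- $o$ has mass $\mu$ and label $0$;
- each $x_j$ with $j\ge1$ has mass $\mu$, and label $1$ with probability $(1+\theta)/2$;
- $x_0$ has the remaining mass and label $1$.

The distribution $P_j$ replaces $\theta$ by $-\theta$ at $x_j$ only.

*Verification of the conditions.* Under all these distributions, each $g_j$ has mass $2\mu$, and the constant $0$ wins on it by at least $\mu/2$. On $\mathcal X$, the constant $1$ wins by at least $1/2$. This gives (S1) with $\gamma=4$. The only pairs with different best classifiers are $\{g_j,\mathcal X\}$, for which (S2) is (S1) on $g_j$.

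*Excess risks.* Let $u_j$ be the probability that the learner's output predicts $1$ at $x_j$. Under $P_0$,
$$\mathcal E_{\mathcal X}\ge\theta\mu\sum_{j=1}^k(1-u_j)-\mu.$$
This is at least $\mu$ when the average of the $u_j$ is at most $1/2$, which settles the first case of (F1).

In the second case, some event $E=\{u_j\ge1/4\}$ has $P_0^{\otimes n}(E)\ge1/6$. By data processing and (F2),
$$\frac16\log\frac1{P_j^{\otimes n}(E)}-\log2\le\operatorname{KL}\big(P_0^{\otimes n}\,\|\,P_j^{\otimes n}\big)\le3n\mu\theta^2=\frac1{12}\log\frac1\delta.$$
Thus $P_j^{\otimes n}(E)\ge\sqrt\delta/64>\delta$. On $E$, under $P_j$, we have $p_{g_j}\mathcal E_{g_j}\ge\theta\mu u_j\ge\mu/k$, which is the claimed bound. ∎

### D.2 Proof of Theorem 9

Write $\rho=\rho_n$ and $D=\lfloor\rho^3/41\rfloor$.

*The case $D<10^{18}$.* Here $\rho$ is bounded, so a bound of order $1/n$ suffices. Take $\mathcal G=\{\mathcal X\}$ and $\mathcal F=\{0,\mathbf 1_{\{x_1\}}\}$. Give $x_1$ mass $1/(2n)$ and either label, and put the remaining mass on a point labeled $0$. Both distributions are realizable. The point $x_1$ is unobserved with probability at least $1/2$. Under one of the two distributions, the excess risk is therefore at least $1/(4n)$ with probability at least $1/4$.

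From now on $D\ge10^{18}$. The supremum defining $\rho$ is attained, since only $|R|<n$ matters. So some $R$ has $|\operatorname{Del}(R)|\ge\rho^3|R|$ and $|R|\le n/\rho^2$.

*A bipartite subgraph.* If a graph has at least $\lambda>0$ edges per vertex, repeatedly deleting vertices of degree below $\lambda$ preserves this property and leaves minimum degree at least $\lambda$. Apply this to the Delaunay graph of $R$ with $\lambda=\rho^3$.

Mark each remaining vertex $0$, $1$ or "discarded", uniformly and independently. Call an edge good if its ends are marked $0$ and $1$ and each has a discarded neighbor. An edge is good with probability at least $\frac29\cdot\frac19$. Fix a marking with at least this fraction of good edges, and apply the deletion procedure to the graph of good edges. The result is bipartite, with minimum degree at least $2\rho^3/81\ge D$.

Let $A$ be its larger side. Keep exactly $D$ edges at each vertex of $A$, and let $B$ consist of their other ends. Put $\mathcal G=A\cup B$, and note that $|B|\le|A|$. Each kept edge $i$ has a witness $x_i$. Each $g\in\mathcal G$ also has an *anchor* lying in no other group of $\mathcal G$, namely the witness of an edge to a discarded neighbor.

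*The distributions.* Let $\mathcal F$ consist of the two constants. Set $\theta=D^{-1/3}$ and $\mu=\theta/(1000n)$. Give each $x_i$ mass $\mu$. Give the anchor of $g$ mass $2\mu\deg(g)$, with label $0$ if $g\in A$ and label $1$ if $g\in B$. The total is
$$5|A|D\mu\le|R|\rho^2/n\le1.$$
Add the remaining mass to one anchor. For a sign vector $\zeta$, let $P_\zeta$ give $x_i$ the label $(1+\zeta_i)/2$.

Each anchor carries at least two thirds of the mass of its group. So the best classifier is $0$ for $g\in A$ and $1$ for $g\in B$, and (S1) holds with $\gamma=3$. Two groups share at most one support point, whose label is deterministic, so (S2) holds as well.

Let $q_i$ be the probability that the output predicts $1$ at $x_i$. Then
$$p_g\mathcal E_g\ge-\mu\sum_{i\ni g}q_i\zeta_i\quad(g\in A),\qquad p_g\mathcal E_g\ge\mu\sum_{i\ni g}(1-q_i)\zeta_i\quad(g\in B).\tag{9}$$

*The priors.* Under $Q_0$, the $\zeta_i$ are independent with means $\bar\zeta_i=\theta$, and the sample is drawn from $P_\zeta$. For $g\in A$, the law $Q_g$ instead has $\bar\zeta_i=-\theta$ on the edges at $g$.

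Fix one of these laws, a set $I$ of $k\ge D$ edges, and coefficients $c_i\in[0,1]$ that depend on the sample. Put $T=\sum_{i\in I}c_i(\zeta_i-\bar\zeta_i)$. On average, at most $n\mu k$ edges of $I$ are observed. Given the sample, the unobserved signs are independent and keep their prior laws. Hence the mean of $|T|$ is at most
$$2n\mu k+\sqrt k\le(0.002+D^{-1/6})\theta k\le0.003\,\theta k.$$
By Markov's inequality,
$$\Pr\big(|T|>\theta k/8\big)\le0.024.\tag{10}$$

*Conclusion.* Apply (F1) under $Q_0$ to $u_g=\frac1D\sum_{i\ni g}q_i$, for $g\in A$.

In the first case, use (10) on all edges with $c_i=1-q_i$. With probability at least $0.47$, (9) gives $\sum_{g\in B}p_g\mathcal E_g\ge\frac38\mu\theta D|A|$. As $|B|\le|A|$, some group has $p_g\mathcal E_g\ge\frac38\mu\theta D$.

In the second case, $Q_0(u_g\ge1/4)\ge1/6$ for some $g\in A$. The features have the same law under $Q_0$ and $Q_g$. Given the features, the label laws differ only on the observed edges at $g$. By (F2), the divergence between the two laws of the sample is at most $3n\mu D\theta^2=0.003$. Pinsker's inequality gives $Q_g(u_g\ge1/4)\ge1/6-0.04$. Now use (10) on the edges at $g$ with $c_i=q_i$. With $Q_g$-probability at least $1/10$, (9) gives $p_g\mathcal E_g\ge\mu\theta D/8$.

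In both cases, averaging over the prior yields a fixed $\zeta$ under which
$$\max_g p_g\mathcal E_g\ge\frac{\mu\theta D}8=\frac{D^{1/3}}{8000\,n}$$
with probability at least $1/10$. ∎

### D.3 Proof of Theorem 10(2)

*Construction.* Set
$$k=\big\lceil16n^{\alpha/(4-\alpha)}\big\rceil,\qquad\mu=\frac1{8k^2},\qquad\theta=\frac14\sqrt{\frac kn}\le\frac12,\qquad\omega=\frac{k\mu\theta}8=\frac1{256\sqrt{kn}}.$$
Then $\omega\ge n^{-2/(4-\alpha)}/1100$ and $\mu\le n^{-2\alpha/(4-\alpha)}/2048\le2(\omega/2)^\alpha$.

Take a $k\times k$ grid of points of mass $\mu$, and a point $o$ of mass $\omega$ labeled $0$. Each of the $2k$ groups consists of a row or a column, the point $o$, and its own anchor of mass $3k\mu$. Anchors are labeled $0$ for rows and $1$ for columns. The total mass is at most one, and the remainder goes to one anchor. Let $\mathcal F$ consist of the two constants.

Under $P_0$, the grid labels are fair coins. Under $P_g$, the grid points of $g$ instead take the label of its anchor with probability $(1+\theta)/2$.

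*Verification of (6).* Each anchor carries at least three fifths of its group's mass. It therefore determines $f_g^\star$, and (6) holds for $h=g$. Two parallel groups meet only at $o$, where the label is deterministic. For a row and a column, the second moment is at most $\omega+\mu$. When $f\ne f_g^\star$, the absolute mean $\Delta$ is at least $\omega-\theta\mu\ge\omega/2$, because $k\ge16$. Thus $\omega+\mu\le4\Delta^\alpha$.

*Excess risks.* Let $u_g$ be the probability that the output contradicts $f_g^\star$, averaged over the grid points of $g$. The $u_g$ have average exactly $1/2$. By (F1), $P_0^{\otimes n}(u_g\ge1/4)\ge1/3$ for some $g$. Moreover,
$$\operatorname{KL}\big(P_0^{\otimes n}\,\|\,P_g^{\otimes n}\big)=\frac{nk\mu}2\log\frac1{1-\theta^2}\le nk\mu\theta^2=\frac1{128}.$$
By Pinsker's inequality, $P_g^{\otimes n}(u_g\ge1/4)\ge1/4$. On this event, $p_g\mathcal E_g\ge k\mu\theta u_g-\omega\ge\omega$. ∎

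## Appendix E. Examples

**Hierarchies.** Suppose that any two groups are nested or disjoint. Then $s=1$. A Delaunay edge is determined by its smaller end, so $|\operatorname{Del}(R)|\le|R|$ and $\rho_n=1$.

**Intervals.** The union of finitely many intervals with a common point is covered by two of them, so $s\le2$. The endpoints of $R$ cut the line into at most $4|R|+1$ pieces of constant membership. Hence $\rho_n\le2$.

**Categorical attributes.** Let $\mathcal X=\mathbb N^k$ with $k\ge2$, and let a group fix the values of some coordinates. Each point lies in $2^k$ groups, so $s\le2^k$. Taking $j$ values of the first coordinate and $j$ values of the second gives $2j$ groups with $j^2$ Delaunay edges. With $j\asymp n^{3/5}$, we get $\rho_n\asymp n^{1/5}$.

**Half-planes and quadrants.** For $1\le j\le k$, the half-planes $\{x_2\le2jx_1-j^2\}$ have common point $(0,-k^2)$ and private points $(j,j^2)$. The quadrants $\{x_1\le j,\ x_2\le-j\}$ have common point $(0,-k)$ and private points $(j,-j)$. In both cases $s=\infty$.

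**All exponents between $4/5$ and $1$.** Fix $\tau\in(0,1)$ and $C=6/(1-\tau)$. Take a random graph on $M$ vertices with edge probability $M^{\tau-1}$. By Chernoff's bound, the probability that some $k$ vertices span more than $Ck^{1+\tau}$ edges is at most
$$(\mathrm eM/k)^k\big(\mathrm e(k/M)^{1-\tau}/C\big)^{Ck}\le4^{-k}.$$
So, for large $M$, some graph has at least $M^{1+\tau}/4$ edges and no such subset of any size. Take the disjoint union of these graphs over all large powers of two $M$.

Let $\mathcal X$ consist of its vertices and edges. For each vertex, form the group made of that vertex and its incident edges, and add the group $\mathcal X$. Then $s\le3$, and the largest Delaunay graph on $k$ groups has order $k^{1+\tau}$ edges. Hence $\rho_n\asymp n^{\tau/(2\tau+3)}$. As $\tau$ varies, the exponent $1-\tau/(2\tau+3)$ of the minimax rate covers $(4/5,1)$.
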